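\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Dist}{Dist}

\title{Optimal dimension-free rates for convex-concave saddle point problems with a section oracle and an arbitrary mixed modulus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The OGAProx algorithm of Bo\c{t}, Csetnek and Sedlmayer allows the coupling function to be nonsmooth in $x$, but needs its gradient in $y$ to be Lipschitz continuous in $x$. We determine what is lost when this cross condition is weakened. We assume only that the mixed differences of the saddle function $\Psi$ are bounded by a modulus $\omega(r,s)$. We admit all randomised methods which, at each call, choose a feasible point $(x,y)$ and see the \emph{entire} functions $\Psi(\cdot,y)$ and $\Psi(x,\cdot)$. In unrestricted dimension and on general convex domains, the optimal minimax gap after $K$ calls is $\omega(D_x/\sqrt K,D_y/\sqrt K)$ up to absolute constants, where $D_x,D_y$ bound the initial distances to a saddle point. We also prove matching bounds for convex-strongly concave problems and, above an absolute conditioning threshold, for strongly convex-strongly concave ones. Consequently, each of the respective rates $\cO(1/K)$, $\cO(1/K^2)$ and $\cO(\theta^K)$ is attainable uniformly on such a class if and only if $\omega(r,s)\le Lrs$ for some $L$. For deterministic methods the first two lower bounds hold even for couplings that are affine in each variable.

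\medskip\noindent\textbf{Keywords:} saddle point problem, lower bound, nonsmooth coupling, mixed modulus of continuity, randomised algorithm
\end{abstract}

\section{Introduction}

Proximal steps make primal-dual methods insensitive to a great deal of nonsmoothness. The method of Chambolle and Pock~\cite{CP} allows arbitrary convex terms in each variable around a bilinear coupling, and Hamedani and Aybat~\cite{HA} extended it to smooth couplings. Bo\c{t}, Csetnek and Sedlmayer~\cite{BCS} treat $\Psi(x,y)=\Phi(x,y)-g(y)$ with $\Phi$ nonsmooth in $x$, assuming that on the feasible set
\begin{equation}\label{bcs}
\norm{\nabla_y\Phi(x,y)-\nabla_y\Phi(x',y')}\le L_{yx}\norm{x-x'}+L_{yy}\norm{y-y'}.
\end{equation}
Their method OGAProx has the rates $\cO(1/K)$, $\cO(1/K^2)$ and $\cO(\theta^K)$ on convex-concave, convex-strongly concave and strongly convex-strongly concave problems. One may hope that exact solves in both variables would remove~\eqref{bcs} as well. We show that they remove the constant $L_{yy}$, but that no operation in one variable at a time can make up for the absence of $L_{yx}$.

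The closest lower bounds concern Lipschitz cross dependence. Ouyang and Xu~\cite{OX} treat first order methods on bilinear problems, and Zhang, Hong and Zhang~\cite{ZHZ} include proximal steps under a linear span assumption. Luo, Rodomanov and Stich~\cite{LRS} show that, for gradient-span methods, the communication needed between the two variables depends only on the cross constant. Podlipnova et al.~\cite{Pod} give sharp randomised bounds for gradient oracles on smooth strongly convex-strongly concave problems. For matrix games accessed through two-sided products we refer to \cite{KS,WF,Tsu}. Upper bounds under H\"older assumptions are given in~\cite{Nem} and, for the separable terms, in~\cite{NG}.

In this paper the cross dependence is described by an arbitrary modulus in two variables, and the oracle returns whole sections of $\Psi$. Such an oracle can simulate partial gradients, partial proximal maps in any geometry and exact best responses. Chain constructions in the style of \cite{NY,WS,CDHS} hide the later coordinates from the gradient or proximal point at a query. Here they have to be hidden exactly along two whole sections, while $\Psi$ remains convex-concave. We achieve this by encoding, through running minima, the classical game in which the player naming the larger integer wins (cf.~\cite{Wald}).

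We first describe the setting and the results. Section~\ref{sec:prelim} contains the estimate behind the upper bounds and Section~\ref{sec:hard} the construction behind the lower bounds. They are applied in Sections~\ref{sec:cc} and~\ref{sec:scsc}.

\subsection{Problem description}

Let $X,Y$ be nonempty convex subsets of real Hilbert spaces, $\Psi:X\times Y\to\R$ and $\mu,\nu\ge0$. We study
\[
\min_{x\in X}\max_{y\in Y}\Psi(x,y).
\]
We call $\omega:(0,\infty)^2\to(0,\infty)$ a \emph{modulus} if
\begin{equation}\label{mod}
\omega(r,s)\le\max\{1,r/r'\}\max\{1,s/s'\}\,\omega(r',s')\qquad\forall r,s,r',s'>0.
\end{equation}
Equivalently, $\omega$ is nondecreasing and $\omega(r,s)/(rs)$ is nonincreasing in each variable. Every positive function that is concave in each variable is a modulus, and every modulus is continuous. Our standing assumptions are as follows.
\begin{itemize}
\item The functions $\Psi(\cdot,y)-\frac\mu2\norm{\cdot}^2$ and $-\Psi(x,\cdot)-\frac\nu2\norm{\cdot}^2$, extended by $+\infty$, are convex and lower semicontinuous.
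\item There is a saddle point $(x^*,y^*)$.
\item Whenever $\norm{x-x'}\le r$ and $\norm{y-y'}\le s$, the \emph{mixed difference}
\[
\square\Psi:=\Psi(x,y)-\Psi(x',y)-\Psi(x,y')+\Psi(x',y')
\]
satisfies
\begin{equation}\label{mixed}
|\square\Psi|\le\omega(r,s).
\end{equation}
\end{itemize}
We denote this class of problems by $\mathcal P(\omega,\mu,\nu)$. Terms depending on one variable only do not enter~\eqref{mixed}. Integrating~\eqref{bcs} along a segment shows that the problems of~\cite{BCS} satisfy~\eqref{mixed} with $\omega(r,s)=L_{yx}rs$, whatever the value of $L_{yy}$.

A \emph{method} knows $X$, $Y$, the parameters of the class and a starting point $(x_0,y_0)\in X\times Y$. In one \emph{call} it chooses $(x,y)\in X\times Y$ and receives the two sections $\Psi(\cdot,y)$ and $\Psi(x,\cdot)$. Its queries and its output $(\hat x,\hat y)\in X\times Y$ may depend arbitrarily on earlier answers and on a random seed. As in~\cite{BCS}, we measure the error by the minimax gap or by the distance to the saddle point,
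\[
\Gap(x,y):=\Psi(x,y^*)-\Psi(x^*,y),\qquad \Dist(x,y):=\mu\norm{x-x^*}^2+\nu\norm{y-y^*}^2 .
\]
Note that $\frac12\Dist\le\Gap$, and that $\Gap$ is at most the full duality gap. Our lower bounds hold for every choice of the saddle point.

\subsection{Algorithm}

The upper bounds are attained by the extraproximal scheme of Fl{\aa}m and Antipin~\cite{FA}, which makes two calls per iteration:
\begin{equation}\label{alg}
\begin{aligned}
u_k&=\prox_{\tau_k\Psi(\cdot,y_k)}(x_k),& v_k&=\prox_{-\sigma_k\Psi(x_k,\cdot)}(y_k),\\
x_{k+1}&=\prox_{\tau_k\Psi(\cdot,v_k)}(x_k),& y_{k+1}&=\prox_{-\sigma_k\Psi(u_k,\cdot)}(y_k).
\end{aligned}
\end{equation}
If $\Psi=\Phi-g$ with $\Phi$ affine in $y$, these steps require the same operations as OGAProx. We only adapt the step sizes to $\omega$. The main work lies in the lower bounds.

\subsection{Contribution}

The lower bounds below use finite-dimensional polytopes whose dimension grows with $K$. Unless stated otherwise, they apply to all randomised methods.
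\begin{enumerate}
\item We determine the complexity of $\mathcal P(\omega,\mu,\nu)$ up to absolute constants, where $D_x,D_y$ bound the initial distances to a saddle point.
\begin{enumerate}
\item For $\mu=\nu=0$ the optimal gap is $\omega(D_x/\sqrt K,D_y/\sqrt K)$ (Theorem~\ref{thm:cc}).
\item For $\mu=0<\nu$ it is the positive solution $e$ of $e=\omega\big(D_x/\sqrt K,\sqrt{e/(\nu K)}\big)$ (Theorem~\ref{thm:csc}).
\item For $\mu,\nu>0$ the number of calls is a sum of condition numbers over dyadic scales, provided the first of them is at least $288$. Here the constants enter both the accuracy and the number of calls (Theorem~\ref{thm:scsc}).
\end{enumerate}
\item Each of the three rates of OGAProx is attainable uniformly on the corresponding class if and only if $\omega(r,s)\le Lrs$ for some $L$ (Corollary~\ref{cor}).
\item For deterministic methods the lower bounds in (a) and (b) persist for couplings that are affine in each variable, so that $L_{yy}=0$ (Theorem~\ref{thm:bil}).
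\end{enumerate}
For $\omega(r,s)=Lr^\alpha s^\beta$ with $\alpha,\beta\in[0,1]$ and $0<\alpha+\beta<2$, this gives the following optimal orders. The case $\beta=1$ corresponds to replacing $\norm{x-x'}$ by $\norm{x-x'}^\alpha$ in~\eqref{bcs}.
\begin{center}
\begin{tabular}{ccc}
\toprule
$\mu=\nu=0$ ($\Gap$)&$\mu=0<\nu$ ($\Gap$ and $\Dist$)&$\mu,\nu>0$ ($\Dist$)\\
\midrule
$K^{-(\alpha+\beta)/2}$&$K^{-(\alpha+\beta)/(2-\beta)}$&$K^{-(\alpha+\beta)/(2-\alpha-\beta)}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Preliminaries}\label{sec:prelim}

If $f$ is proper, lower semicontinuous and convex with modulus $\mu$, then $z^+=\prox_{\tau f}(z)$ satisfies
\begin{equation}\label{three}
f(z^+)-f(x)\le\frac1{2\tau}\big(\norm{x-z}^2-\norm{z^+-z}^2\big)-\frac12\Big(\frac1\tau+\mu\Big)\norm{x-z^+}^2\qquad\forall x.
\end{equation}
The next lemma follows the usual extragradient argument \cite{FA,Nem}.

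\begin{lemma}\label{lem:step}
Let $r,s>0$, $e:=\omega(r,s)$, $\lambda_x:=e\tau_k/r^2$ and $\lambda_y:=e\sigma_k/s^2$. If $\lambda_x\lambda_y\le1$, then the iterates~\eqref{alg} satisfy
\begin{align*}
\Gap(u_k,v_k)\le{}&\frac1{2\tau_k}\norm{x^*-x_k}^2-\frac12\Big(\frac1{\tau_k}+\mu\Big)\norm{x^*-x_{k+1}}^2\\
&+\frac1{2\sigma_k}\norm{y^*-y_k}^2-\frac12\Big(\frac1{\sigma_k}+\nu\Big)\norm{y^*-y_{k+1}}^2+e\max\{2,\lambda_x,\lambda_y\}.
\end{align*}
\end{lemma}

\begin{proof}
For two feasible points put $p=\norm{x-x'}/r$ and $q=\norm{y-y'}/s$. By~\eqref{mod}, \eqref{mixed} and $\lambda_x\lambda_y\le1$,
\begin{equation}\label{young}
|\square\Psi|-\frac{\norm{x-x'}^2}{2\tau_k}-\frac{\norm{y-y'}^2}{2\sigma_k}
\le e\Big(\max\{1,p,q,pq\}-\frac{p^2}{2\lambda_x}-\frac{q^2}{2\lambda_y}\Big)\le\frac e2\max\{2,\lambda_x,\lambda_y\}.
\end{equation}
We apply~\eqref{three} to $x_{k+1}$ with test point $x^*$ and to $u_k$ with test point $x_{k+1}$. Their sum shows that $\Psi(u_k,v_k)-\Psi(x^*,v_k)$ is at most the first two terms of the asserted bound plus
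\[
\big[\Psi(u_k,v_k)-\Psi(x_{k+1},v_k)-\Psi(u_k,y_k)+\Psi(x_{k+1},y_k)\big]-\frac{\norm{x_{k+1}-u_k}^2+\norm{u_k-x_k}^2}{2\tau_k}.
\]
The bracket is a mixed difference with increments $x_{k+1}-u_k$ and $v_k-y_k$. In the same way, $\Psi(u_k,y^*)-\Psi(u_k,v_k)$ is at most the next two terms, plus a mixed difference with increments $u_k-x_k$ and $y_{k+1}-v_k$, minus $(\norm{y_{k+1}-v_k}^2+\norm{v_k-y_k}^2)/(2\sigma_k)$. It remains to add the two estimates and use~\eqref{young} twice.
\end{proof}

\section{A family of hard problems}\label{sec:hard}

In this section we fix $\mu,\nu\ge0$, a number $n\ge1$ of \emph{levels}, stakes $\varepsilon_1\ge\dots\ge\varepsilon_n>0$ and lengths $r_i,s_i>0$ such that
\begin{equation}\label{budget}
\mu\sum_{i\ge m}r_i^2\le\frac{\varepsilon_m}2\quad\text{and}\quad\nu\sum_{i\ge m}s_i^2\le\frac{\varepsilon_m}2\qquad\text{for }m=1,\dots,n.
\end{equation}
We write $\delta_m:=\varepsilon_m-\varepsilon_{m+1}\ge0$, where $\varepsilon_{n+1}:=0$.

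\subsection{Preliminary considerations}

For $1\le m\le n$ and sequences $U=(U_i)_{i=0}^n$, $V=(V_i)_{i=0}^n$ consider the skew-symmetric form
\begin{equation}\label{Q}
Q_m(U,V):=\sum_{i=1}^m(U_{i-1}V_i-V_{i-1}U_i)=U_0V_1-\sum_{i=1}^mc_i(V)U_i .
\end{equation}
Here $c_i(V):=V_{i-1}-V_{i+1}$ for $i<m$ and $c_m(V):=V_{m-1}$, and we suppress the dependence on $m$. If $V$ is nonnegative and nonincreasing, then
\begin{equation}\label{c}
c_i(V)\ge0\qquad\text{and}\qquad\sum_{i=1}^mc_i(V)=V_0+V_1-V_m\le2V_0 .
\end{equation}
When $U_i$ and $V_i$ are the probabilities that two independent players name an integer $\ge i$ from $\{0,\dots,m\}$, the number $Q_m(U,V)$ is the expected sign of the second integer minus the first.

Let $h>0$ be so small that $\eta:=2(n+1)h\le1$. For $a\in\R^n_+$ we define
\[
A_0:=1,\qquad A_i:=\min\{A_{i-1},\,a_i+2ih\},\qquad A_i^\flat:=\min\{A_i,\eta\},
\]
and we obtain $B,B^\flat$ from $b\in\R^n_+$ in the same way. The offsets $2ih$ play the same role as in the classical construction for nonsmooth minimisation~\cite{NY}. Our building block is
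\[
F_m(a,b):=Q_m(A,B)+B_m^\flat A_m-A_m^\flat B_m-Q_m(A^\flat,B^\flat).
\]
It depends only on the first $m$ coordinates of $a$ and $b$, and $F_m(b,a)=-F_m(a,b)$. The last three terms are small. Without them, a section would depend slightly on the later levels, which an exact oracle would reveal. Below, $\norm{\cdot}_m$ is the Euclidean norm of the first $m$ coordinates.

\begin{lemma}\label{lem:F}
Let $a,a',b,b'\in\R^n_+$.
\begin{itemize}
\item[(i)] If $a_k\le2h$ or $b_k\le2h$, then $F_m(a,b)=F_k(a,b)$ for all $m\ge k$.
\item[(ii)] $|\square F_m|\le12\min\{1,\norm{a-a'}_m\}\min\{1,\norm{b-b'}_m\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By antisymmetry we may assume $b_k\le2h$. Then $B_k\le2(k+1)h\le\eta$, while $b_i+2ih\ge2(k+1)h$ for $i>k$. Hence $B_i=B_i^\flat=B_k$ for all $i\ge k$. For $m>k$ this gives
\[
F_m-F_{m-1}=B_k\big[(A_{m-1}-A_m)+(A_m-A_{m-1})-(A^\flat_m-A^\flat_{m-1})-(A^\flat_{m-1}-A^\flat_m)\big]=0 .
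\]

(ii) Replacing $a$ by $a'$ changes each $A_i$ and $A_i^\flat$ with $i\le m$ by at most $\min\{1,\norm{a-a'}_m\}$. By~\eqref{Q} and~\eqref{c}, it changes $F_m$ by at most six times this amount. Together with antisymmetry we obtain
\[
|\square F_m|\le12\min\{1,\norm{a-a'}_m,\norm{b-b'}_m\}.
\]
It therefore suffices to prove $|\square F_m|\le10\norm{a-a'}_m\norm{b-b'}_m$. Each of the two products in $F_m$ contributes at most $\norm{a-a'}_m\norm{b-b'}_m$. We show that each of the two forms contributes at most four times as much.

Let $U(t)$ be the sequence $A$, respectively $A^\flat$, at the point $a'+t(a-a')$. Then $U_i(t)=\min_{0\le j\le i}\ell_j(t)$, where $\ell_0$ is constant and $\ell_j$ is affine with slope $a_j-a_j'$ for $j\ge1$. For all but finitely many $t$, the derivative $\dot U_i(t)$ is the slope belonging to the least minimising index. This index is nondecreasing in $i$. Consequently, on the indices $0,\dots,m$,
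\[
\dot U(t)=\sum_{j=1}^m(a_j-a_j')\mathbf 1_{I_j}
\]
with disjoint, possibly empty, intervals $I_j\subseteq\{1,\dots,m\}$. The analogous sequence in the second variable satisfies $\dot V(t')=\sum_{l=1}^m(b_l-b'_l)\mathbf 1_{I'_l}$. Thus
\[
Q_m(\dot U(t),\dot V(t'))=\sum_{j,l}M_{jl}(a_j-a'_j)(b_l-b'_l),\qquad M_{jl}:=Q_m(\mathbf 1_{I_j},\mathbf 1_{I_l'}).
\]
By~\eqref{Q}, for any sequence $W$ the number $Q_m(\mathbf 1_{I_j},W)$ telescopes to a signed sum of at most four entries of $W$. Since the $I'_l$ are disjoint, $\sum_l|M_{jl}|\le4$. By skew-symmetry also $\sum_j|M_{jl}|\le4$, so the spectral norm of $M$ is at most $4$. Integration over $(t,t')\in[0,1]^2$ finishes the proof.
\end{proof}

The last term of $F_m$ is not convex-concave, but the defect is confined to coordinates smaller than $\eta$. We repair it by averaging and adding a small separable function. With $(\xi,\zeta)$ uniformly distributed on $[0,h]^{2n}$, set
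\[
F(a,b):=\sum_{m=1}^n\delta_m\,\E F_m(a+\xi,b+\zeta),\qquad\psi(t):=\Lambda\int_0^t\min\{t',\eta\}\,dt',\qquad\Lambda:=8n(n+1)\varepsilon_1 .
\]
Note that $\Lambda$ does not depend on $h$.

\begin{lemma}\label{lem:convex}
The function $F(a,b)+\sum_i\psi(a_i)-\sum_i\psi(b_i)$ is convex-concave on $\R^n_+\times\R^n_+$.
\end{lemma}

\begin{proof}
By antisymmetry it is enough to prove convexity in $a$. We may fix $\zeta$, and with it the sequences $B$ and $B^\flat$. The first three terms of $F_m$ add up to
\[
B_1-\sum_{i<m}c_i(B)A_i-(B_{m-1}-B_m^\flat)A_m-B_mA_m^\flat .
\]
This is convex in $a$, because $A_i$ and $A_m^\flat$ are concave and appear with nonpositive coefficients. Averaging over $\xi$ preserves convexity.

The remainder is $R(a):=-\sum_m\delta_mQ_m(A^\flat,B^\flat)$. By~\eqref{c} it is $2\eta\varepsilon_1$-Lipschitz for the maximum norm, and it does not change when a coordinate varies within $[\eta,\infty)$. Its average $\bar R(a):=\E R(a+\xi)$ is continuously differentiable, with
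\[
\partial_j\bar R(a)=\frac1h\,\E\big[R(a+\xi)|_{\xi_j=h}-R(a+\xi)|_{\xi_j=0}\big].
\]
This derivative vanishes for $a_j\ge\eta$ and depends only on $\tilde a:=(\min\{a_i,\eta\})_i$. It is Lipschitz for the maximum norm with constant $4\eta\varepsilon_1/h=\Lambda/n$. If no coordinate crosses $\eta$ on the segment $[a,a']$, we conclude that
\[
\sprod{\nabla\bar R(a)-\nabla\bar R(a')}{a-a'}\ge-\frac\Lambda n\norm{\tilde a-\tilde a'}_\infty\norm{\tilde a-\tilde a'}_1\ge-\Lambda\norm{\tilde a-\tilde a'}^2 .
\]
On such a segment we also have $\sum_i(\psi'(a_i)-\psi'(a_i'))(a_i-a_i')=\Lambda\norm{\tilde a-\tilde a'}^2$. Every segment is a finite union of segments of this kind. Hence the continuous derivative of $\bar R(a)+\sum_i\psi(a_i)$ along any segment is nondecreasing.
\end{proof}

\subsection{Hiding the levels}

We now hide each coordinate among $N$ candidates. Let $\Sigma_N:=\{z\in\R^N_+:\sum_wz_w\le1\}$ and
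\[
X:=\prod_{i=1}^nr_i\Sigma_N,\qquad Y:=\prod_{i=1}^ns_i\Sigma_N,\qquad(x_0,y_0):=(0,0).
\]
We write $x^i,y^i\in\R^N$ for the blocks of $x$ and $y$, and put
\[
\norm x_{(m)}^2:=\sum_{i\le m}\norm{x^i}^2/r_i^2,\qquad\norm y_{(m)}^2:=\sum_{i\le m}\norm{y^i}^2/s_i^2 .
\]
For a \emph{secret} $(p,q)\in\{1,\dots,N\}^{2n}$ let $a_i:=x^i_{p_i}/r_i$, $b_i:=y^i_{q_i}/s_i$ and
\begin{equation}\label{Psi}
\Psi(x,y):=F(a,b)+\sum_{i=1}^n\sum_{w=1}^N\big[\psi(x^i_w/r_i)-\psi(y^i_w/s_i)\big]+\frac\mu2\norm x^2-\frac\nu2\norm y^2 .
\end{equation}
Only the first term depends on the secret. The function $\Psi$ is continuously differentiable, and by Lemma~\ref{lem:convex} it is convex with modulus $\mu$ and concave with modulus $\nu$. It has a saddle point because $X$ and $Y$ are compact. Lemma~\ref{lem:F}(ii) gives
\begin{equation}\label{box}
|\square\Psi|\le12\sum_{m=1}^n\delta_m\min\{1,\norm{x-x'}_{(m)}\}\min\{1,\norm{y-y'}_{(m)}\}.
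\end{equation}

\begin{proposition}\label{prop:hard}
Assume~\eqref{budget}, and let $h$ be sufficiently small and $N\ge8n/h$. For every method making $K<n$ calls there is a secret such that, with probability at least $3/4$, its output on~\eqref{Psi} satisfies
\begin{equation}\label{concl}
\Gap(\hat x,\hat y)\ge\frac{\varepsilon_n}2,\qquad\norm{\hat x-x^*}^2\ge\frac14\sum_{i>K}r_i^2,\qquad\norm{\hat y-y^*}^2\ge\frac14\sum_{i>K}s_i^2
\end{equation}
for every saddle point $(x^*,y^*)$.
\end{proposition}

\begin{proof}
\emph{Step 1: a call reveals one level.} Fix the seed and draw the secret uniformly. Let $\Psi^{(k)}$ be obtained from $\Psi$ by replacing each $F_m$ with $F_{\min\{m,k\}}$. It depends on the secret only through the levels $1,\dots,k$. Consider the auxiliary run in which the $k$-th call is answered with the sections of $\Psi^{(k)}$. On histories for which the method is undefined we let it choose the origin.

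In this run the $k$-th query is independent of $(p_k,q_k)$, and the output is independent of $(p_i,q_i)$ for $i>K$. A point of $\Sigma_N$ has at most $1/h$ entries larger than $h$. By a union bound, with probability at least $1-2n/(hN)\ge3/4$ the following holds:
\begin{equation}\label{event}
a_k,b_k\le h\ \text{ at the $k$-th query for all }k\le K,\qquad a_i,b_i\le h\ \text{ at the output for all }i>K.
\end{equation}
On this event $a_k+\xi_k\le2h$ and $b_k+\zeta_k\le2h$ at the $k$-th query. By Lemma~\ref{lem:F}(i), both sections of $\Psi$ through this query then coincide with those of $\Psi^{(k)}$. By induction, the true run equals the auxiliary run. Averaging over the seed, we find one secret for which the true run satisfies~\eqref{event} with probability at least $3/4$.

\emph{Step 2: location of the saddle points.} The constants in $\cO(h)$ below depend on the data fixed at the start of the section, but not on $N$ or on the secret. Put $\hat A_i:=\min\{1,a_1,\dots,a_i\}$, define $\hat B_i$ likewise, and let
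\[
\Psi_0(x,y):=\sum_{i=1}^n\varepsilon_i(\hat A_{i-1}\hat B_i-\hat B_{i-1}\hat A_i)+\frac\mu2\norm x^2-\frac\nu2\norm y^2 .
\]
The offsets and the shifts $\xi,\zeta$ change the running minima by at most $\eta$. Moreover $0\le A_i^\flat,B_i^\flat\le\eta$ and $0\le\sum_{i,w}\psi(x^i_w/r_i)\le n\Lambda\eta$, and similarly for $y$. Hence $\Psi=\Psi_0+\cO(h)$ on $X\times Y$.

Let $x^\circ,y^\circ$ be the vertices at which all $a_i$ and $b_i$ equal $1$. Since $\norm{x^\circ}^2-\norm x^2\le\sum_ir_i^2(1-a_i^2)$, condition~\eqref{budget} yields
\[
\frac\mu2\big(\norm{x^\circ}^2-\norm x^2\big)\le\mu\sum_ir_i^2(1-\hat A_i)=\sum_m(\hat A_{m-1}-\hat A_m)\,\mu\sum_{i\ge m}r_i^2\le\frac12\sum_m\varepsilon_m(\hat A_{m-1}-\hat A_m).
\]
Together with the same estimate for $y$, we obtain on $X\times Y$
\begin{equation}\label{sharp}
\Psi_0(x,y^\circ)-\Psi_0(x^\circ,y)\ge\frac12\sum_m\varepsilon_m\big(\hat A_{m-1}-\hat A_m+\hat B_{m-1}-\hat B_m\big)\ge\frac{\varepsilon_n}2\big(2-\hat A_n-\hat B_n\big).
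\end{equation}
A saddle point of $\Psi$ satisfies $\Psi(x^*,y^\circ)\le\Psi(x^\circ,y^*)$. By~\eqref{sharp}, all its coordinates $a_i,b_i$ are at least $1-\cO(h)$. The simplex constraints then give $\norm{x^*-x^\circ}+\norm{y^*-y^\circ}=\cO(h)$. As $\Psi_0$ is Lipschitz with a constant independent of $N$, it follows that
\[
\Gap(x,y)\ge\frac{\varepsilon_n}2(2-a_n-b_n)-\cO(h).
\]
On the event~\eqref{event} the output has $a_i,b_i\le h$ for all $i>K$, and in particular for $i=n$. All three bounds in~\eqref{concl} follow for small $h$.
\end{proof}

\section{Convex-(strongly) concave setting}\label{sec:cc}

Throughout this section $\mu=0$. We use constant data $\varepsilon_i=\varepsilon$, $r_i=\bar r$ and $s_i=\bar s$, so that~\eqref{box} reads
\begin{equation}\label{box1}
|\square\Psi|\le12\varepsilon\min\{1,\norm{x-x'}/\bar r\}\min\{1,\norm{y-y'}/\bar s\}.
\end{equation}
By~\eqref{mod} we have $\omega(r,s)\ge\omega(\bar r,\bar s)\min\{1,r/\bar r\}\min\{1,s/\bar s\}$. Thus both~\eqref{mixed} and~\eqref{budget} hold as soon as
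\begin{equation}\label{single}
12\varepsilon\le\omega(\bar r,\bar s)\qquad\text{and}\qquad\nu n\bar s^2\le\varepsilon/2 .
\end{equation}

\subsection{Convex-concave setting}

\begin{theorem}\label{thm:cc}
Let $\omega$ be a modulus, $D_x,D_y>0$, $K\ge1$ and $e_K:=\omega(D_x/\sqrt K,D_y/\sqrt K)$. Consider the problems in $\mathcal P(\omega,0,0)$ with $\norm{x_0-x^*}\le D_x$ and $\norm{y_0-y^*}\le D_y$.
\begin{itemize}
\item[(i)] For every method making $K$ calls there is such a problem on which $\Gap(\hat x,\hat y)\ge e_K/48$ with probability at least $3/4$.
\item[(ii)] A deterministic method making $2K$ calls achieves $\Gap(\hat x,\hat y)\le3e_K$ on all of them.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $n=2K$, $\bar r=D_x/\sqrt n$, $\bar s=D_y/\sqrt n$ and $\varepsilon=e_K/24$. The sets $X$ and $Y$ lie in the balls of radii $D_x$ and $D_y$ about the origin. By~\eqref{mod}, $\omega(\bar r,\bar s)\ge e_K/2$. Hence~\eqref{single} holds and Proposition~\ref{prop:hard} applies.

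(ii) Put $r=D_x/\sqrt K$ and $s=D_y/\sqrt K$. Run $K$ iterations of~\eqref{alg} with $\tau_k=r^2/e_K$ and $\sigma_k=s^2/e_K$. Lemma~\ref{lem:step} applies with $\lambda_x=\lambda_y=1$, and summation gives
\[
\sum_{k=0}^{K-1}\Gap(u_k,v_k)\le\frac{Ke_K}2+\frac{Ke_K}2+2Ke_K .
\]
Since $\Gap$ is convex, the average of the points $(u_k,v_k)$ is a suitable output.
\end{proof}

\subsection{Convex-strongly concave setting}

For fixed $r$, the function $s\mapsto\omega(r,s)/s^2$ decreases strictly and continuously from $+\infty$ to $0$. Given $\nu,D_x>0$ and $K\ge1$, there are therefore unique $s_K,e_K>0$ with
\begin{equation}\label{sK}
e_K=\omega(D_x/\sqrt K,s_K)=\nu Ks_K^2 .
\end{equation}

\begin{theorem}\label{thm:csc}
Let $\omega$ be a modulus, $\nu,D_x>0$, $K\ge1$, and let $e_K$ be given by~\eqref{sK}. Consider the problems in $\mathcal P(\omega,0,\nu)$ with $\norm{x_0-x^*}\le D_x$.
\begin{itemize}
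\item[(i)] For every method making $K$ calls there is such a problem on which, with probability at least $3/4$,
\[
\Gap(\hat x,\hat y)\ge\frac\nu2\norm{\hat y-y^*}^2\ge10^{-5}e_K .
\]
\item[(ii)] A deterministic method making $2K+1$ calls achieves $\Gap(\hat x,\hat y)\le13e_K$ on all of them.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $n=2K$, $\bar r=D_x/\sqrt n$, $\bar s=s_K/72$ and $\varepsilon=e_K/1296$. Then
\[
\omega(\bar r,\bar s)\ge\frac{e_K}{72\sqrt2}\ge12\varepsilon\qquad\text{and}\qquad\nu n\bar s^2=\frac{2e_K}{72^2}=\frac\varepsilon2,
\]
which is~\eqref{single}. Proposition~\ref{prop:hard} gives $\frac\nu2\norm{\hat y-y^*}^2\ge\frac\nu8K\bar s^2=e_K/41472$.

(ii) We use the first call to replace $y_0$ with the maximiser of $\Psi(x_0,\cdot)$. Let $d:=\norm{y_0-y^*}$. If $d>0$, strong concavity at the two maximisers $y_0$ and $y^*$, followed by~\eqref{mixed} and~\eqref{mod}, gives
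\[
\nu d^2\le\omega(D_x,d)\le\sqrt K\max\{1,d/s_K\}\,\nu Ks_K^2 .
\]
Hence $d\le K^{3/2}s_K$, that is, $\nu d^2\le K^2e_K$.

Now run $K$ iterations of~\eqref{alg}. As in \cite{CP,BCS}, one step size increases while the other decreases:
\[
t_k:=k+2,\qquad\tau_k:=\frac{t_kD_x^2}{4K^2e_K},\qquad\sigma_k:=\frac2{\nu(k+1)} .
\]
In Lemma~\ref{lem:step} with $r=D_x/\sqrt K$ and $s=s_K$ we have $\lambda_x=\frac{k+2}{4K}$ and $\lambda_y=\frac{2K}{k+1}$. For $0\le k<K$ this gives $\lambda_x\lambda_y\le1$ and $t_k\max\{2,\lambda_x,\lambda_y\}\le4K$. Furthermore, $t_k/\tau_k$ is constant, $t_k(1/\sigma_k+\nu)=t_{k+1}/\sigma_{k+1}$ and $t_0/\sigma_0=\nu$. Multiplying by $t_k$ and summing, we arrive at
\[
\sum_{k=0}^{K-1}t_k\Gap(u_k,v_k)\le2K^2e_K+\frac\nu2d^2+4K^2e_K\le\frac{13}2K^2e_K .
\]
Since $\sum_{k<K}t_k\ge K^2/2$, the weighted average of the points $(u_k,v_k)$ has the required gap.
\end{proof}

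\subsection{Couplings that are affine in each variable}

The curvature of~\eqref{Psi} in $y$ grows as $h\to0$, so one may ask whether a small $L_{yy}$ would help. For deterministic methods it does not. We combine a resisting oracle \cite{NY,KS} with a polytope of paths, as in the sequence form of a game~\cite{vS}, on which the running minima become linear.

\begin{theorem}\label{thm:bil}
For deterministic methods, the lower bounds in Theorems~\ref{thm:cc}(i) and~\ref{thm:csc}(i) hold on problems for which $\Psi(x,y)+\frac\nu2\norm y^2$ is affine in each variable.
\end{theorem}

\begin{proof}
Take $n,\varepsilon,\bar r,\bar s$ from the respective proof. Consider the rooted tree of depth $n$ in which every inner node has $N$ children, and index coordinates by the nodes other than the root. Let $Z$ be the convex hull of $0$ and the indicator vectors of all paths descending from the root. Put $X:=\bar rZ$, $Y:=\bar sZ$, $(x_0,y_0):=(0,0)$ and $h:=\sqrt{n/N}$. Every point of $Z$ has norm at most $\sqrt n$.

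We will choose two paths $(p_i)_{i=1}^n$, $(q_i)_{i=1}^n$ and vectors $\varphi_i,\chi_i$ within distance $h$ of the unit vectors $\mathbf 1_{p_i},\mathbf 1_{q_i}$. The saddle function is
\[
\Psi(x,y):=\varepsilon Q_n(A,B)-\frac\nu2\norm y^2,\qquad A_0=B_0:=1,\quad A_i:=\frac{\sprod{\varphi_i}x}{\bar r},\quad B_i:=\frac{\sprod{\chi_i}y}{\bar s}.
\]
At the $k$-th call let $P$ be the orthogonal projection onto the span of the $x$-components of the first $k$ queries. Its trace is at most $n$. Hence some child $p_k$ of $p_{k-1}$, where $p_0$ is the root, satisfies $\norm{P\mathbf 1_{p_k}}\le h$. Set $\varphi_k:=\mathbf 1_{p_k}-P\mathbf 1_{p_k}$, and choose $q_k,\chi_k$ likewise. After the last call we choose the remaining levels in the same way, including the output in the span. At the $k$-th query we then have $A_i=B_i=0$ for all $i\ge k$. By~\eqref{Q} both sections involve only the levels $1,\dots,k$, so the answers are well defined and consistent with the final $\Psi$.

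On $X$ the numbers $a_i:=x_{p_i}/\bar r\in[0,1]$ are nonincreasing in $i$, and $A_i=a_i+\cO(h)$. The same is true of $b_i:=y_{q_i}/\bar s$. We have $\square\Psi=-\varepsilon\sum_ic_i(B-B')(A_i-A_i')$, where
\[
\norm{A-A'}_\infty\le1+\cO(h),\qquad\norm{A-A'}\le(1+\cO(h))\norm{x-x'}/\bar r,
\]
and similarly for $B$. The vector $(c_i(B-B'))_i$ has $\ell^1$-norm at most $4+\cO(h)$ by~\eqref{c}, and Euclidean norm at most $2\norm{B-B'}$. Using also skew-symmetry, we obtain~\eqref{box1} for large $N$, and hence~\eqref{mixed}.

Finally, Step~2 in the proof of Proposition~\ref{prop:hard} carries over, with $x^\circ,y^\circ$ the scaled indicator vectors of the two paths. Indeed, $\Psi=\Psi_0+\cO(h)$ and~\eqref{sharp} hold as before. Moreover, $a_n$ is the weight of the vertex $x^\circ$ in $x$, so $a_n\ge1-\cO(h)$ implies $\norm{x-x^\circ}=\cO(h)$. At the output, $a_i,b_i=\cO(h)$ for $i>K$. This gives~\eqref{concl} for large $N$.
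\end{proof}

\section{Strongly convex-strongly concave setting}\label{sec:scsc}

Now let $\mu,\nu>0$. Many scales may contribute equally to the complexity, so we need decreasing stakes. For $\rho_0>0$ and integers $j,J\ge0$ define
\[
\rho_j:=2^{-j}\rho_0,\qquad e_j:=\omega\Big(\frac{\rho_j}{\sqrt\mu},\frac{\rho_j}{\sqrt\nu}\Big),\qquad\kappa_j:=\frac{e_j}{\rho_j^2},\qquad S_J:=\sum_{j=0}^J\kappa_j .
\]
By~\eqref{mod}, $e_{j+1}\le e_j\le4e_{j+1}$, so the condition numbers $\kappa_j$ are nondecreasing. For $\omega(r,s)=Lrs$ they all equal $L/\sqrt{\mu\nu}$.

\subsection{Complexity bounds}

\begin{theorem}\label{thm:scsc}
Let $\omega$ be a modulus, $\mu,\nu,\rho_0>0$ and $J\ge0$. Consider the problems in $\mathcal P(\omega,\mu,\nu)$ with $\Dist(x_0,y_0)\le e_0$.
\begin{itemize}
\item[(i)] Assume $\kappa_0\ge288$. For every method making $K\le S_J/5000$ calls there is such a problem on which $\Dist(\hat x,\hat y)\ge e_J/2500$ with probability at least $3/4$.
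\item[(ii)] A deterministic method making at most $4S_J+6J$ calls achieves $\Dist(\hat x,\hat y)\le8e_J$ on all of them. If $\kappa_0\ge288$, this is at most $5S_J$ calls.
\end{itemize}
\end{theorem}

\begin{proof}
After rescaling both variables we may assume $\mu=\nu=1$, so that $e_j=\omega(\rho_j,\rho_j)$.

(i) \emph{Choice of scales.} Let $\mathcal J$ be the set of $j\in\{0,\dots,J\}$ such that $2^{-j/2}\kappa_j\ge2^{-l/2}\kappa_l$ whenever $j\le l\le J$. It contains $J$. For any $j\le J$, a maximiser $l$ of $2^{-l/2}\kappa_l$ over $\{j,\dots,J\}$ belongs to $\mathcal J$ and satisfies $\kappa_j\le2^{-(l-j)/2}\kappa_l$. Therefore
\begin{equation}\label{rec1}
S_J\le4\sum_{l\in\mathcal J}\kappa_l .
\end{equation}
For $j\le l$ in $\mathcal J$ we have $\kappa_l\le2^{(l-j)/2}\kappa_j$. Summing geometric series gives, for $j\in\mathcal J$,
\begin{equation}\label{rec2}
\sum_{l\in\mathcal J,\,l\ge j}e_l\le2e_j\qquad\text{and}\qquad\sum_{l\in\mathcal J,\,l\ge j}\frac{e_l}{\rho_l}\le4\frac{e_j}{\rho_j}.
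\end{equation}
For each $j\in\mathcal J$, in increasing order, we take a group of $n_j:=\lfloor\kappa_j/288\rfloor\ge\kappa_j/576$ levels with $r_i=s_i=\rho_j$ and $\varepsilon_i=e_j/72$. If the level $m$ lies in group $j$, then~\eqref{rec2} gives $\sum_{i\ge m}r_i^2\le2e_j/288=\varepsilon_m/2$. This is~\eqref{budget}, and it also shows that $\Dist(0,0)\le\varepsilon_1\le e_0$.

\emph{Verification of~\eqref{mixed}.} Let $\norm{x-x'}\le r$ and $\norm{y-y'}\le s$. We treat $r\le s$, the other case being symmetric, and put $w:=\omega(r,s)/72$. The sum in~\eqref{box} splits into three consecutive ranges.

For the levels with $r_m\ge s$, inequality~\eqref{mod} gives $\varepsilon_m/r_m^2\le w/(rs)$. Summing over this initial range, we get
\[
\sum_m\delta_m\norm{x-x'}_{(m)}^2\le\sum_i\frac{\varepsilon_i}{r_i^2}\norm{(x-x')^i}^2\le\frac{wr}s,
\]
and similarly $\sum_m\delta_m\norm{y-y'}^2_{(m)}\le ws/r$. By the Cauchy--Schwarz inequality this range contributes at most $w$.

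For the levels with $r\le r_m<s$ we use $\norm{x-x'}_{(m)}\le r/r_m$. The numbers $\delta_m$ of group $l$ add up to at most $e_l/72$. If $j$ is the first group in this range, then by~\eqref{rec2} and~\eqref{mod} the contribution is at most $4re_j/(72\rho_j)\le4w$.

The levels with $r_m<r$ contribute at most the sum of their $\delta_m$. This is the first stake in the range, which is at most $w$.

Altogether $|\square\Psi|\le12\cdot6w=\omega(r,s)$.

\emph{Conclusion.} By~\eqref{rec1} the total number of levels is $n\ge S_J/2304$, so $K\le n/2$. At least $n_J/2$ levels therefore have index larger than $K$, and all lengths are at least $\rho_J$. Proposition~\ref{prop:hard} gives $\Dist(\hat x,\hat y)\ge n_J\rho_J^2/4\ge e_J/2304$.

(ii) For $j=1,\dots,J$ we run $\lceil2(1+\kappa_j)\rceil$ iterations of~\eqref{alg} with $\tau_k=\sigma_k=1/\kappa_j$. Lemma~\ref{lem:step} with $r=s=\rho_j$, together with $\Gap\ge0$, yields
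\[
\Dist(x_{k+1},y_{k+1})-4e_j\le\frac{\kappa_j}{1+\kappa_j}\big(\Dist(x_k,y_k)-4e_j\big).
\]
Over one stage the factors multiply to at most $\exp(-2)<1/7$. A stage that starts with $\Dist\le8e_{j-1}\le32e_j$ thus ends with $\Dist\le8e_j$. The total number of calls is at most $\sum_{j=1}^J(4\kappa_j+6)$.
\end{proof}

\subsection{Necessity of the cross Lipschitz condition}

We say that a rate $(\gamma_K)_{K\ge1}$ is \emph{attainable} on a class if there is a constant $C$ with the following property. For all large $K$, some method making at most $K$ calls has, on every problem of the class, error at most $C\gamma_K$ with probability at least $1/2$.

\begin{corollary}\label{cor}
Let $\omega$ be a modulus and $D_x,D_y,D,\mu,\nu>0$. The following are equivalent.
\begin{itemize}
\item[(a)] There is $L<\infty$ with $\omega(r,s)\le Lrs$ for all $r,s>0$.
\item[(b)] The rate $1/K$ for $\Gap$ is attainable on the class of Theorem~\ref{thm:cc}.
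\item[(c)] The rate $1/K^2$ for $\Gap$ is attainable on the class of Theorem~\ref{thm:csc}.
\item[(d)] For some $\theta\in(0,1)$, the rate $\theta^K$ for $\Dist$ is attainable on the problems in $\mathcal P(\omega,\mu,\nu)$ with $\Dist(x_0,y_0)\le D$.
\end{itemize}
\end{corollary}

\begin{proof}
Put $\ell(r,s):=\omega(r,s)/(rs)$ and $L^*:=\sup\ell\in(0,\infty]$. By monotonicity, $\ell(r,s)\to L^*$ as $(r,s)\to(0,0)$. If $L^*<\infty$, then (b), (c) and (d) follow from the three upper bounds applied to the modulus $L^*rs$. Assume from now on that $L^*=\infty$.

In Theorem~\ref{thm:cc} we have $Ke_K=D_xD_y\,\ell(D_x/\sqrt K,D_y/\sqrt K)\to\infty$, so (b) fails.

In~\eqref{sK} we have $s_K\to0$, because $s_K\ge s$ implies $\nu Ks\le\omega(D_x,s)/s$. Hence $K^2e_K=D_x^2\,\ell(D_x/\sqrt K,s_K)^2/\nu\to\infty$, and (c) fails.

For (d) we rescale to $\mu=\nu=1$. Given $\kappa\ge288$, choose $\rho_0$ with $\ell(\rho_0,\rho_0)\ge\kappa$ and $\kappa\rho_0^2\le D$. By~\eqref{mod}, the modulus $\kappa\min\{r,\rho_0\}\min\{s,\rho_0\}$ is at most $\omega(r,s)$. Theorem~\ref{thm:scsc}(i) for this smaller modulus gives an error of at least $4^{-J}\kappa\rho_0^2/2500$ after $\lfloor\kappa(J+1)/5000\rfloor$ calls. Letting $J\to\infty$, we see that an attainable rate $\theta^K$ must satisfy $\theta\ge4^{-5000/\kappa}$. Since $\kappa$ is arbitrary, (d) fails.
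\end{proof}

\end{document}
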